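# A Time-Frequency Distribution That Determines Sparse Approximation of a Hardy Signal at Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every signal $f\in H^1(\mathbb D)$ has a non-negative distribution in time, frequency and amplitude that gives its error of best $n$-term approximation by Szegö kernels. The formula holds at every $n$, without a change of index, up to constants independent of $f$ and $n$. One distribution serves all the spaces $L^p(\omega)$ containing $f$, where $1<p<\infty$ and $\omega$ is an $A_p$ weight. For rational $f$, it also gives each singular value of a family of weighted Hankel operators up to an absolute constant. As an application, we solve the inverse problem of rational approximation in $H^p$, $1<p<\infty$, up to constant factors: the $p$-th powers of the error sequences are the convex null sequences.

*Keywords:* Hardy space; Szegö kernel; singular value; rational approximation; time-frequency distribution.

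*AMS Subject Classification:* 41A20, 47B35, 30H10, 42C40

## 1. Introduction

A basic question about a dictionary is which features of a signal decide how well $n$ atoms can approximate it. For an orthonormal basis, one keeps the $n$ largest coefficients, and the remaining ones give the error. Up to constants, the same holds for the Haar basis in $L^p$, $1<p<\infty$ [14]. We study this question for the highly coherent dictionary
$$d_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad a\in\mathbb D .$$
Let $R_n$ be the union of the spaces $H^2\ominus BH^2$ over Blaschke products $B$ of degree at most $n$. It consists of the combinations of $n$ atoms and their confluent limits. Put
$$\sigma_n(f)_{p,\omega}=\inf_{r\in R_n}\|f-r\|_{L^p(\omega)},$$
omitting $\omega$ when $\omega=1$.

Qian, Li and Mai [12] computed singular values for this dictionary, used them to motivate sparse representations, and formed a non-negative time-frequency distribution from such a representation. Their work suggests asking whether one distribution attached to the signal can govern both singular values and sparse approximation.

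Two kinds of results on $\sigma_n$ are classical. Peller [11] and Pekarskii [10] characterized power rates of decay by Besov norms, and hence by wavelet coefficients. These theorems do not determine an individual error, since even a single atom has infinitely many wavelet coefficients. The Adamjan–Arov–Krein (AAK) theorem [1] does determine individual errors, in the Hankel norm. Baratchart and Seyfert [5] extended it to $p\ge2$, with a nonlinear minimax problem for each $p$ in place of the singular values. Lower bounds for $p=2$ are developed in [3, 4].

For $a\in\mathbb D$, let $I_a$ be the arc with center $a/|a|$ and normalized length $1-|a|$, with $I_0$ the whole circle. Regard $(a,t)\in\mathbb D\times(0,\infty)$ as a pulse with time $\arg a$, frequency scale $1/(1-|a|)$ and amplitude $t$. For every $f\in H^1$, we construct a discrete positive measure $\nu$ on these pulses such that
$$\sigma_n(f)_{p,\omega}\asymp\inf_{\nu(E^c)\le n}\Big\|\sup_{(a,t)\in E}t\,1_{I_a}\Big\|_{L^p(\omega)},\qquad n=0,1,2,\dots \tag{1.1}$$
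This holds whenever $1<p<\infty$, $\omega\in A_p$ and $f\in L^p(\omega)$, with constants depending only on $p$ and $\omega$. Thus using $n$ atoms amounts to removing mass $n$ from one fixed distribution. Because the index is the same on both sides, (1.1) detects arbitrarily fast decay and sudden drops of the error.

We apply (1.1) to the old problem of describing the possible sequences of rational approximation errors; see [2] for its history. In the Hankel norm, every non-increasing null sequence occurs, by a theorem of Treil [11, Ch. 12]. Borodin and Kopecká [7] showed that there are restrictions in $H^2$. We obtain a complete description, up to constants, for $1<p<\infty$.

The proof uses Landau's method of counting concentrated vectors by traces [9]. It also uses approximation by local operators, an idea familiar from coarse index theory [13]. The main new step is to combine all amplitude levels of a Hankel operator into one operator with a uniform spectral gap. That operator can be localized without changing the dimensions to be counted.

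Section 2 contains the notation and three lemmas. Weighted singular values are treated in Sec. 3, and (1.1) is proved in Sec. 4. Section 5 gives a thresholding formula, the inverse theorem and an example.

## 2. Preliminaries and Notations

We use standard facts on BMO, Carleson embedding, maximal functions and $A_p$ weights [8]. The Riesz projections are $P_\pm$. Constants $C$ are absolute unless a dependence is indicated.

Let $f\in H^2$ be rational, and put
$$\varphi=\bar z\bar f,\qquad H_\varphi u=P_-(\varphi u)\quad(u\in H^2).$$
The rank $N$ of $H_\varphi$ is the least $n$ with $f\in R_n$. Call $\Omega$ *admissible* if
$$\Omega,\ 1/\Omega\in H^\infty,\qquad \operatorname{Re}\Omega>0.$$
Let $\mathcal N(\Omega)$ be the number of singular values of $H_{\varphi/\Omega}$ greater than $1$. The AAK theorem states that
$$\mathcal N(\Omega)\le n\iff |\varphi-\bar z\bar r-h|\le|\Omega|\ \text{ a.e. for some } r\in R_n,\ h\in H^\infty. \tag{2.1}$$
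Write $w=|\Omega|$ and $\|u\|_w^2=\int|u|^2w$. Multiplication by $\Omega^{\pm1/2}$ shows that $H_{\varphi/\Omega}$ has the same singular values as
$$H^2(w)\longrightarrow L^2(1/w)/H^2,\qquad u\longmapsto\varphi u+H^2. \tag{2.2}$$

Until the end of Sec. 3 we work on $\mathbb R$. The unitary map induced by the Cayley transform preserves Riesz projections and multiplication operators, so this loses nothing.

For a dyadic interval $I$, let $h_I$ be its normalized Haar function and let $z_I=\operatorname{center}(I)+i|I|$. The distance between two intervals is the hyperbolic distance between these points. Balls of a fixed radius contain boundedly many intervals.

For a set $V$ of intervals, $1_V$ is the corresponding Haar projection in $L^2(\mathbb R;\mathbb C^2)$. For a $2\times2$ matrix function $b$, we write $b_I$ for its mean on $I$ and, using the Hilbert–Schmidt norm,
$$\operatorname{osc}_Ib=\Big(\frac1{|I|}\int_I|b-b_I|^2\Big)^{1/2}.$$

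**Lemma 2.1.** *Let $b$ be bounded and let $\mathcal F$ be a finite set of dyadic intervals. Form a forest by joining each member of $\mathcal F$ to its parent. Obtain $b^{\mathcal F}$ from the Haar matrix of multiplication by $b$ by deleting all entries between different components.*

*(a) If $\operatorname{osc}_Ib\le\gamma$ for all $I\notin\mathcal F$, then $\|b-b^{\mathcal F}\|\le4\gamma$.*

*(b) Removing one member of $\mathcal F$ changes $b^{\mathcal F}$ by an operator of rank at most $4$.*

*Proof.* The diagonal entries are $b_I$, and entries between disjoint intervals vanish. Let $\hat I$ be the smallest dyadic interval that contains $I$ and is not in $\mathcal F$. The deleted entries leading from larger to smaller intervals form the operator
$$u\longmapsto\sum_I\langle b,h_I\rangle\,u_{\hat I}\,h_I .$$
Put $m_J=\sum_{\hat I=J}|\langle b,h_I\rangle|^2$. Summing over the maximal intervals $J\subset J_0$ outside $\mathcal F$ gives $\sum_{J\subset J_0}m_J\le\gamma^2|J_0|$. By dyadic Carleson embedding, this operator has norm at most $2\gamma$. The other deleted entries are treated by taking adjoints, which proves (a).

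Removing $I$ splits one component into intervals contained in $I$ and intervals whose Haar functions are constant on $I$. Each of the two blocks between these parts has rank at most $2$. This proves (b). □

**Lemma 2.2.** *For every $\varepsilon>0$ there are $L,\delta>0$ with the following property. Suppose that $\|b(x)\|\le1$ and $[b,P_+]$ is Hilbert–Schmidt. Let $\mathcal S$ consist of the intervals within distance $L$ of some $J$ for which*
$$\|[b,P_+]h_Je\|>\delta\quad\text{for a unit vector }e\in\mathbb C^2.$$
*Then there is an operator $W_b=1_{\mathcal S}W_b1_{\mathcal S}$ such that $\|P_-bP_+-W_b\|\le\varepsilon$ and, for every $V$,*
$$\operatorname{rank}[1_V,W_b]\le C\,\#\{(I,J)\in\mathcal S^2: I\in V,\ J\notin V,\ \operatorname{dist}(I,J)\le L\}.$$

*Proof.* Let $\Delta_m$ be the projection onto Haar functions of length $2^m$, and let $S_j$ be the Fourier projection onto $2^j\le|\xi|<2^{j+1}$. The estimate $|\widehat{h_{[0,1]}}(\xi)|\le C\min(|\xi|,|\xi|^{-1})$ gives $\|S_j\Delta_m\|\le C2^{-|j+m|/2}$. Hence
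$$\|\Delta_mP_+\Delta_{m'}\|\le C(1+|m-m'|)2^{-|m-m'|/2}.$$
For fixed $m-m'$, the entries decay cubically in the Euclidean distance divided by the length. By Schur's test, $P_+$ is therefore a norm limit of scalar Haar matrices of finite range. Choose such a matrix $T$, with $\|T\|\le2$ and range $R$ depending only on $\varepsilon$, so that
$$\|P_-bP_+-(1-T)[b,T]\|\le\varepsilon/2 .$$

Let $I^*$ be the smallest interval containing all dyadic intervals within distance $R$ of $I$. For a small $\gamma>0$, put $\mathcal F=\{I:\operatorname{osc}_{I^*}b>\gamma\}$.

We first locate $\mathcal F$. Given $M\ge1$, choose a dyadic $J$ with $M|I^*|\le|J|<2M|I^*|$, at Euclidean distance between $|J|$ and $2|J|$ from $I^*$. On $I^*$,
$$b=\frac{P_+(bh_J)}{P_+h_J}+\frac{[b,P_+]h_J}{P_+h_J}.$$
The Cauchy integral shows that $|P_+h_J|\asymp|J|^{-1/2}$ there, and that the first quotient has derivative $O(|J|^{-1})$. Consequently
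$$\operatorname{osc}_{I^*}b\le C/M+C\sqrt M\max_{|e|=1}\|[b,P_+]h_Je\|.$$
Take $M$ large in terms of $\gamma$. It follows that $\mathcal F$ is finite. Moreover, for suitable $L,\delta$ depending only on $R,\gamma$, the set $\mathcal S$ contains all intervals within distance $2R$ of a member of $\mathcal F$ or its parent.

Write $T=T_1+T_2$, where $T_2$ retains the entries between isolated vertices of the forest. The entries of $[b^{\mathcal F},T_2]$ are $(b_I-b_J)(T_2)_{IJ}$, so its norm is at most $C_R\gamma$. Lemma 2.1 gives $\|b-b^{\mathcal F}\|\le C_R\gamma$. For small $\gamma$, the operator
$$W_b=(1-T)[b^{\mathcal F},T_1]$$
therefore has the required accuracy.

Every factor in this formula may be compressed to $\mathcal S$ without changing $W_b$. The rank estimate is immediate for the compressed factors of finite range. For $b^{\mathcal F}$, cut all forest edges between $V$ and its complement and use Lemma 2.1(b). The product rule for commutators finishes the proof. □

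**Lemma 2.3** (see [6, Ch. VII]). *Let $D,X$ be self-adjoint, with $X$ bounded. Let $T$ be bounded with range in the domain of $D$, and suppose that $\|DT-TX\|\le c$. If two half-lines $J,J'$ are at distance $\kappa>0$, then*
$$\|1_J(D)\,T\,1_{J'}(X)\|\le c/\kappa .$$

*Proof.* Compress to the two spectral subspaces. If $J$ lies to the left of $J'$, then $T=-\int_0^\infty e^{sD}(DT-TX)e^{-sX}ds$ there. The other case follows by changing signs. □

## 3. Weighted Singular Values

Let $a_I\in\mathbb D$ correspond to $z_I$ under the Cayley transform. We call $(I,k)$, $k\in\mathbb Z$, a *cell*, and identify it with the pulse $(a_I,e^k)$. The distance between $(I,k)$ and $(J,l)$ is $\operatorname{dist}(I,J)+|k-l|$.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For every rational $f\in H^2$ there is a finitely supported positive measure $\nu$ on the cells, of total mass $N=\operatorname{rank}H_\varphi$ and of mass at most $2$ on each cell, such that for every admissible $\Omega$,*
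$$\nu\{t>C_0|\Omega(a)|\}\ \le\ \mathcal N(\Omega)\ \le\ \nu\{t>|\Omega(a)|/C_0\}. \tag{3.1}$$
*Moreover, at most $C_0\mathcal N(\Omega)$ cells in the support of $\nu$ satisfy $t>C_0|\Omega(a)|$.*

*Proof.* **Step 1: an operator with a spectral gap.** Write $H_\varphi u_j=s_jv_j$, $1\le j\le N$, for a singular value decomposition. Put $t_k=e^k$ and
$$\mathcal G_k=M_kH^2(\mathbb C^2),\qquad M_k=\begin{pmatrix}t_k&0\\ \varphi&1\end{pmatrix}.$$
A bounded, uniformly positive matrix function has a factorization $O^*O$ with $O,O^{-1}\in H^\infty$ [15]. Apply this to $M_k^*M_k$. Then $U_k=M_kO_k^{-1}$ is unitary-valued, and the projection onto $\mathcal G_k$ is
$$P_k=U_kP_+U_k^*.$$

Define
$$e_{jk}=\frac{(t_ku_j,\ s_jv_j)}{\sqrt{t_k^2+s_j^2}},\qquad e'_{jk}=\frac{(-s_ju_j,\ t_kv_j)}{\sqrt{t_k^2+s_j^2}},\qquad g_{jk}=\Big(\frac{s_jt_k}{t_k^2+s_j^2}\Big)^{1/2}.$$
The space $\mathcal G_k$ is the orthogonal sum of $\ker H_\varphi\oplus0$, $0\oplus H^2$ and the lines spanned by the $e_{jk}$. Also $e'_{jk}\perp\mathcal G_k$. Put $Q=\operatorname{diag}(0,1)$ and
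$$W_{kl}=\sum_jg_{jk}g_{jl}\langle\,\cdot\,,e_{jl}\rangle e'_{jk}.$$
A computation in the plane spanned by $(u_j,0)$ and $(0,v_j)$ gives
$$P_k^\perp QP_l=\sqrt{t_k/t_l}\,W_{kl},\qquad P_k^\perp(Q-1)P_l=\sqrt{t_l/t_k}\,W_{kl}. \tag{3.2}$$

Let $G_{kl}=e^{-|k-l|/2}Q$ for $k\ge l$, and $G_{kl}=e^{-|k-l|/2}(Q-1)$ for $k<l$. On $\bigoplus_kL^2(\mathbb R;\mathbb C^2)$ we then have
$$W=(W_{kl})=P^\perp GP,\qquad P=\bigoplus_kP_k.$$
On the other hand, $W=\sum_j\langle\,\cdot\,,\xi_j\rangle\xi'_j$, where $\xi_j=(g_{jk}e_{jk})_k$ and $\xi'_j=(g_{jk}e'_{jk})_k$. These $2N$ vectors are orthogonal. Comparison with an integral gives
$$\|\xi_j\|^2=\|\xi'_j\|^2=\tfrac12\sum_k\operatorname{sech}(k-\log s_j)\in[1,3].$$
Hence $A=W+W^*$ has spectrum in $[-3,-1]\cup\{0\}\cup[1,3]$. Its positive spectral projection $\Pi$ has rank $N$. Its negative spectral projection is $S\Pi S$, where $S=2P-1$.

**Step 2: construction of $\nu$.** Associate with $(I,k)$ the space $U_kh_I\mathbb C^2$ in the $k$-th summand. These two-dimensional spaces form an orthogonal decomposition, so $1_V$ is defined for every set $V$ of cells.

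Put $b_{kl}=U_k^*G_{kl}U_l$. Then $U_k^*W_{kl}U_l=P_-b_{kl}P_+$. By (3.2), $P_kG_{kl}P_l^\perp=e^{-|k-l|}W_{lk}^*$. Thus, if $\xi$ is $U_lh$ placed in the $l$-th summand,
$$\|[b_{kl},P_+]h\|^2\le\|W\xi\|^2+\|W^*\xi\|^2=\|A\xi\|^2. \tag{3.3}$$

Fix $\eta=1/100$. Discard the blocks of $W$ with $|k-l|$ above a large absolute bound. Approximate the remaining blocks by Lemma 2.2, and add the adjoint. With a sufficiently small absolute $\varepsilon$, we obtain a self-adjoint $A'$ satisfying $\|A-A'\|\le\eta$.

There are absolute constants $L,\delta$ for which the following statements hold. Call a cell *significant* if it contains a unit vector $\xi$ with $\|A\xi\|>\delta$. Call it *active* if it is within distance $L$ of a significant cell. By (3.3), $A'$ is supported on the finitely many active cells. Furthermore,
$$\operatorname{rank}[1_V,A']\le C\,\#\partial V, \tag{3.4}$$
where $\partial V$ consists of the active cells in $V$ within distance $L$ of an active cell outside $V$. To check (3.4), let $V_k$ be the part of $V$ at level $k$. Apply Lemma 2.2 to each block in the form
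$$1_{V_k}W_b-W_b1_{V_l}=(1_{V_k}-1_{V_l})W_b+[1_{V_l},W_b].$$
Each cell of $\partial V$ is counted boundedly many times.

Let $\Pi'$ be the spectral projection of $A'$ for $(1/2,\infty)$. Lemma 2.3 gives $\|\Pi-\Pi'\|\le2\eta$, so $\Pi'$ has rank $N$. Define
$$\nu(V)=\operatorname{tr}(1_V\Pi').$$
This measure has total mass $N$, has mass at most $2$ on each cell, and is supported on the active cells.

On the spectrum of $A'$, the function defining $\Pi'$ is $2$-Lipschitz. In an eigenbasis this gives $\|[1_V,\Pi']\|_{HS}\le2\|[1_V,A']\|_{HS}$. Hence the eigenvalues $\lambda_j$ of $\Pi'1_V\Pi'$ on $\operatorname{ran}\Pi'$ satisfy
$$\sum_j\lambda_j=\nu(V),\qquad\sum_j\lambda_j(1-\lambda_j)\le C\,\#\partial V. \tag{3.5}$$
No weight has entered the construction.

**Step 3: introducing a weight.** Fix an admissible $\Omega$, and put $w=|\Omega|$ and $\beta=\log w$. Since $|\arg\Omega|\le\pi/2$, both $\|\beta\|_{BMO}$ and $\|[\beta,P_+]\|$ are bounded by an absolute constant.

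Let $D_0$ be multiplication by $k-\beta$ on the $k$-th summand. Let $D$ act on the cell $(I,k)$ as the scalar $k-\log|\Omega(z_I)|$. By the Schwarz–Pick lemma, $D$ is uniformly Lipschitz as a function of the cell. Lemma 2.1 with $\mathcal F=\emptyset$, together with $|\beta_I-\log|\Omega(z_I)||\le C$, gives $\|D-D_0\|\le C$.

The commutators $[D_0,P]$ and $[D_0,G]$ are uniformly bounded, and hence so is $[D_0,A]$. Integrating the resolvent of $A$ around $[1,3]$ gives $\|[D_0,\Pi]\|\le C$. All these operators preserve the domain of $D_0$, because the $g_{jk}$ and $G_{kl}$ decay exponentially.

Let $X$ be the compression of $D_0$ to $\operatorname{ran}\Pi$. If $T$ is the restriction to $\operatorname{ran}\Pi$ of $1$, $P$, $P^\perp$ or $S$, then
$$\|D_0T-TX\|+\|DT-TX\|\le C. \tag{3.6}$$
Let $q(x)$ count the eigenvalues of $X$ greater than $x$.

**Step 4: comparison of $q$ with $\mathcal N$.** We claim that, for every sufficiently large absolute $\kappa$,
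$$q(x+\kappa)\le\mathcal N(e^x\Omega)\le q(x-\kappa). \tag{3.7}$$
By scaling $\Omega$, it suffices to take $x=0$.

For a unit $y\in\operatorname{ran}\Pi$, put $y^+=Py$ and $y^-=P^\perp y$. Then $|\langle Wy^+,y^-\rangle|\ge1/2$. Given analytic $\chi_k$ with $|\chi_k|\le1$, let $Z_k=\operatorname{diag}(t_k^{-1/2},t_k^{1/2})$ and define
$$(u,v)=\sum_kZ_k\chi_ky_k^+\in\mathcal G_0,\qquad (u',v')=\sum_kZ_k^{-1}\bar\chi_ky_k^-\in\mathcal G_0^\perp.$$
The formulas in Step 1 show that both series converge absolutely. They depend linearly on $y$. By (3.2),
$$-\langle u,u'\rangle=\langle v,v'\rangle=\big\langle W(\chi_ky_k^+)_k,\ (\bar\chi_ky_k^-)_k\big\rangle. \tag{3.8}$$

First let $y$ lie in the spectral subspace $X>\kappa$, and take $\chi_k=t_k/(t_k+\Omega)$. Then
$$|\chi_k|\le\min(1,t_k/w),\qquad |1-\chi_k|\le\min(1,w/t_k).$$
By (3.6) and Lemma 2.3, the parts of $y^\pm$ on $\{k-\beta\le\kappa/2\}$ have norm at most $C/\kappa$. For large $\kappa$, the modulus of (3.8) is therefore at least $1/4$. Cauchy–Schwarz also gives
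$$\|u\|_w^2+\|v'\|_w^2\le C\sum_k\int e^{-|k-\beta|/2}\big(|y_k^+|^2+|y_k^-|^2\big)\le C(e^{-\kappa/4}+\kappa^{-2})<\tfrac14.$$
Since $v\in\varphi u+H^2$ and $v'\perp H^2$, the image of $u$ under (2.2) has norm at least
$$|\langle v,v'\rangle|/\|v'\|_w>\|u\|_w.$$
In particular, $y\mapsto u$ is injective. The minimax principle yields $\mathcal N(\Omega)\ge q(\kappa)$.

Next let $y$ lie in the spectral subspace $X\le-\kappa$, and take $\chi_k=\Omega/(t_k+\Omega)$. The same estimates, with $t_k$ and $w$ interchanged, give
$$|\langle u,u'\rangle|\ge\tfrac14,\qquad \|v\|_{1/w}^2+\|u'\|_{1/w}^2<\tfrac14.$$
Since $u'\perp\ker H_\varphi$, the distance in $H^2(w)$ from $u$ to $\ker H_\varphi$ exceeds $\|v\|_{1/w}$. Thus, on the $N$-dimensional quotient by its kernel, (2.2) has at least $N-q(-\kappa)$ singular values below $1$. This proves (3.7).

**Step 5: comparison of $q$ with $\nu$.** Put
$$V_x=\{D>x\},\qquad m(x)=\nu(V_x),\qquad d(x)=q(x-\kappa)-q(x+\kappa).$$
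There is an absolute $L_1\ge1$ such that $|D-x|\le L_1$ on $\partial V_x$. For a sufficiently large absolute $\kappa$, we claim that
$$\#\{\text{active cells with }|D-x|\le L_1\}\le Cd(x). \tag{3.9}$$

It suffices to count significant cells with $|D-x|\le L_2$, for another absolute $L_2$. In each, choose a unit vector $\xi$ with $\|A\xi\|>\delta$. One of $\Pi\xi$ and $\Pi S\xi$ has norm at least $\delta/6$. By (3.6), $X-x$ maps each of these vectors to a vector of norm at most $C+L_2$.

Let $\Pi_0$ be the spectral projection of $X$ for $(x-\kappa,x+\kappa]$. If $(C+L_2)/\kappa\le\delta/12$, then
$$\|\Pi_0\xi\|^2+\|\Pi_0S\xi\|^2\ge\delta^2/144.$$
The chosen vectors are orthonormal, so the left sides sum to at most $2d(x)$. This proves (3.9).

Increase $\kappa$ so that the bound obtained from (3.6) and Lemma 2.3 is at most $\eta$. Apply $\Pi'$ to the spectral subspaces $X>x+\kappa$ and $X\le x-\kappa$. Since $\|\Pi-\Pi'\|\le2\eta$, the operator $\Pi'1_{V_x}\Pi'$ on $\operatorname{ran}\Pi'$ has at least $q(x+\kappa)$ eigenvalues above $1/2$ and at least $N-q(x-\kappa)$ below $1/2$. By (3.5) and (3.9),
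$$q(x+\kappa)-C_1d(x)\le m(x)\le q(x-\kappa)+C_1d(x). \tag{3.10}$$
Similarly, every vector in $\Pi'\operatorname{ran}\Pi_0$ has at least half its energy in $\{x-2\kappa<D\le x+2\kappa\}$. Taking traces gives
$$m(x-2\kappa)-m(x+2\kappa)\ge d(x)/2. \tag{3.11}$$

We now remove the error terms in (3.10). Fix an integer $M\ge2C_1+1$ and put $x_j=x+4\kappa j$ for $1\le j\le M$. Let $d=d(x_i)$ be the smallest of the $d(x_j)$. Use (3.11) for $j<i$, then (3.10) at $x_i$, and then the definition of $d(x_j)$ for $j>i$. The result is
$$m(x)\ge q(x_M+\kappa)+\Big(\frac{i-1}2-C_1+M-i\Big)d\ge q(x_M+\kappa).$$
In the same way,
$$q(x)\ge m(x_M+2\kappa)+\Big(i-1-C_1+\frac{M-i}2\Big)d\ge m(x_M+2\kappa).$$
Together with (3.7), these inequalities prove (3.1).

Finally, summing (3.9) at $x,x+1,\dots$ shows that $V_x$ contains at most $Cq(x-\kappa)$ active cells. By (3.7), this proves the last assertion. □

**Remark 3.1.** Apply (3.1) to all positive multiples of $\Omega$. It says that the $j$-th singular value of $H_{\varphi/\Omega}$ is, within a factor $C_0$, the value at $j-\frac12$ of the decreasing rearrangement of $t/|\Omega(a)|$ with respect to $\nu$.

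## 4. Sparse Approximation

For a set $E$ of cells, write
$$F_E=\sup_{(a,t)\in E}t\,1_{I_a}.$$

**Theorem 4.1.** *For every $f\in H^1$ there is a positive measure $\nu$ on the cells, of mass at most $2$ on each, with the following properties. Let $1<p<\infty$, $\omega\in A_p$, $f\in L^p(\omega)$ and $n\ge0$.*

*(a) Some $E$ satisfies $\nu(E^c)\le n$ and $\|F_E\|_{L^p(\omega)}\le C\sigma_n(f)_{p,\omega}$.*

*(b) Every $E$ with $\nu(E^c)<n+1$ satisfies $\sigma_n(f)_{p,\omega}\le C\|F_E\|_{L^p(\omega)}$.*

*The constant depends only on $p$ and $\omega$. For rational $f$, one may use the measure of Theorem 3.1.*

*Proof.* All norms and errors refer to $L^p(\omega)$. The Riesz projections and the maximal operator $\mathcal M$ are bounded on this space.

First let $f$ be rational. Given $r\in R_n$ and $\varepsilon>0$, choose the admissible $\Omega$ with $\Omega(0)>0$ and
$$\operatorname{Re}\Omega=(|f-r|^2+\varepsilon^2)^{1/2}$$
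on the circle. Then $\mathcal N(\Omega)\le n$. For $E=\{t\le C_0|\Omega(a)|\}$, Theorem 3.1 and the Poisson formula give
$$\nu(E^c)\le n,\qquad \#(E^c\cap\operatorname{supp}\nu)\le C_0n,\qquad F_E\le C\mathcal M\Omega. \tag{4.1}$$
Thus $\|F_E\|\le C(\|f-r\|+\varepsilon)$.

For (b), we may assume that $E\subset\operatorname{supp}\nu$, so $E$ is finite. Let $\Omega_0$ be the Herglotz integral of $F_E+\varepsilon$. Then $\operatorname{Re}\Omega_0(a)\ge t/C$ on $E$. For a large absolute $C'$ and $\rho<1$ close to $1$, the admissible function $\Omega(z)=C'\Omega_0(\rho z)$ satisfies $|\Omega(a)|\ge C_0t$ on $E$.

By (3.1), the integer $\mathcal N(\Omega)$ is less than $n+1$. Apply (2.1) and then $P_-$ to obtain
$$\sigma_n(f)\le C\|\Omega\|\le C(\|F_E\|+\varepsilon).$$
This proves (b) for rational $f$.

For general $f$, let $f_m$ be its Fejér means; for rational $f$, take $f_m=f$. Pass to a subsequence along which the measures $\nu_m$ converge on every cell, and call the limit $\nu$. This choice does not involve $p$ or $\omega$. Under our hypotheses, $f_m\to f$ in norm.

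By (4.1), there are sets $E_m$ with $\nu_m(E_m^c)\le n$ and $\|F_{E_m}\|\le C\sigma_n(f_m)+1/m$. Take a subsequential pointwise limit of their indicators. Fatou's lemma proves (a).

To prove (b), fix $\varepsilon>0$ and choose $M\ge1$ with $\sigma_M(f_m)<\varepsilon$ for all large $m$. By (4.1), there are sets $E_m$ with $\|F_{E_m}\|\le C\varepsilon$ that omit at most $C_0M$ cells of $\operatorname{supp}\nu_m$.

Apply (4.1) also with $n=0$ and $\operatorname{Re}\Omega_m=(1+|f_m|^2)^{1/2}$. Every cell in $\operatorname{supp}\nu_m$ then satisfies $t1_{I_a}\le C\mathcal M\Omega_m$. The functions $\mathcal M\Omega_m$ converge in norm, so $\|t1_{I_a}\|\to0$ uniformly over these supports as $|a|\to1$. On each of the finitely many remaining arcs, $t$ is bounded above, and small $t$ contributes a small norm. Hence there is a finite set $\Gamma$ of cells such that, for all $m$,
$$\|t1_{I_a}\|\le\varepsilon/M\quad\text{on }\operatorname{supp}\nu_m\setminus\Gamma.$$

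Put $E'_m=E\cup(\operatorname{supp}\nu_m\setminus\Gamma)$. Then $\|F_{E'_m}\|\le\|F_E\|+C\varepsilon$. For large $m$,
$$\nu_m((E'_m)^c)\le\nu_m(\Gamma\setminus E)<n+1.$$
Apply the rational case, and let $m\to\infty$ and then $\varepsilon\to0$. □

## 5. Time-Frequency Distribution

For unweighted norms, the minimization in (1.1) can be replaced by thresholding. We obtain a distribution in amplitude $t$ and effective duration $\ell$, in which a unit of mass has $L^p$ energy $t^p\ell$.

**Theorem 5.1.** *Let $f\in\bigcup_{p>1}H^p$. There is a positive measure $\mu$ on $(0,\infty)^2$ such that, for every $1<p<\infty$ with $f\in H^p$ and every $n\ge0$,*
$$\sigma_n(f)_p^p\asymp\int_n^\infty(t^p\ell)^*(x)\,dx. \tag{5.1}$$
*Here $*$ denotes decreasing rearrangement with respect to $\mu$, and the constants depend only on $p$.*

*Proof.* Let $\Sigma_k(E)$ be the union of the arcs $I_a$ with $(a,e^k)\in E$. Summing a geometric series gives
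$$c(E):=\sum_ke^{kp}|\Sigma_k(E)|\asymp\|F_E\|_p^p.$$
We first prove that, for $n_0<n<n_1$,
$$\sigma_n^p\le C_p\Big(\sigma_{n_1}^p+\frac{n_1-n}{n_1-n_0}\,\sigma_{n_0}^p\Big). \tag{5.2}$$

Take sets $E_0,E_1$ from Theorem 4.1(a) for $n_0,n_1$, and put $x=\nu(E_1^c)$. If $x<n+1$, part (b) proves (5.2). Otherwise put
$$\theta=\frac{x-n}{x-n_0}\le\frac{n_1-n}{n_1-n_0}.$$
The set $E_0\setminus E_1$ has mass at least $x-n_0$. It suffices to find a subset of it with mass at least $x-n$ and cost at most $C\theta c(E_0)$, and to add this subset to $E_1$.

Give $\bigsqcup_k\Sigma_k(E_0)$ the measure $e^{kp}$ times arc length. Order it by level and then by angle. Cut it into $M$ consecutive pieces, each of measure $c(E_0)/M$. Call a cell of $E_0$ *large* if its own cost exceeds $c(E_0)/M$.

The points $a_I$ are hyperbolically separated, so arcs of comparable lengths have bounded overlap. Summing over dyadic ranges of cost shows that there are at most $C_2M$ large cells, for an absolute $C_2\ge1$. Group the other cells according to the piece containing their center. Each group has cost at most $5c(E_0)/M$, since a piece contains at most two incomplete levels and its arcs can protrude at four ends.

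If $4C_2\theta>1$, use all of $E_0\setminus E_1$. Otherwise take $M=\lfloor1/(4C_2\theta)\rfloor$. Since $x-n\ge1$, the large cells have mass at most
$$2C_2M\le\frac1{2\theta}\le\frac{x-n_0}2.$$
Some group therefore contains mass at least $(x-n_0)/(2M)\ge x-n$ from $E_0\setminus E_1$. This proves (5.2). Consequently $\sigma_n^p$ is comparable to its greatest convex minorant.

For each level $k$, define
$$\Phi_k(\lambda)=\inf_E\big(|\Sigma_k(E)|+\lambda\,\nu(E^c\cap\{t=e^k\})\big),\qquad\lambda>0.$$
This function does not depend on $p$. It is bounded, non-decreasing and concave. Theorem 4.1(a) and $\sigma_n\to0$ give $\Phi_k(0+)=0$. Hence $\Phi_k(\lambda)=\int\min(\ell,\lambda)\,d\mu_k(\ell)$ for a positive measure $\mu_k$. Put $\mu=\sum_k\delta_{e^k}\otimes\mu_k$. Minimizing level by level gives
$$\inf_E\big(c(E)+\lambda\nu(E^c)\big)=\int\min(t^p\ell,\lambda)\,d\mu.$$

By Theorem 4.1, this quantity lies between $\inf_j(C_p^{-1}\sigma_j^p+\lambda j)$ and $\inf_j(C_p\sigma_j^p+\lambda j)$. Subtract $\lambda n$ and take the supremum over $\lambda>0$. The outer expressions become constant multiples of the greatest convex minorant at $n$. The middle expression becomes the right side of (5.1). □

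**Theorem 5.2.** *Let $1<p<\infty$. For every $f\in H^p$ there is a non-negative convex sequence $\varepsilon_n\to0$ such that*
$$C_p^{-1}\varepsilon_n\le\sigma_n(f)_p^p\le C_p\varepsilon_n,\qquad n\ge0. \tag{5.3}$$
*Conversely, every non-negative convex null sequence satisfies (5.3) for some $f\in H^p$.*

*Proof.* The first assertion follows from (5.1).

For the converse, put $c_j=(\varepsilon_{j-1}-\varepsilon_j)^{1/p}$. This sequence is non-increasing. Choose disjoint discs $\Delta_j$ centered at $\zeta_j=e^{i/j}$. With $1/p+1/p'=1$, define
$$a_j=(1-\ell_j)\zeta_j,\qquad g_j=\frac{\ell_j^{1/p'}}{1-\bar a_jz},\qquad \chi_j=\frac{\ell_j^2}{(1+\ell_j-\bar\zeta_jz)^2}.$$
Take the $\ell_j>0$ so small that $a_j\in\Delta_j$ and
$$\sum_j\ell_j^{1/p'}\le\tfrac18,\qquad |\chi_j|\le\ell_j\ \text{ on }\overline{\mathbb D}\setminus\Delta_j,\qquad \|g_j1_{\Delta_j^c}\|_p\le2^{-j}.$$
Since $\|g_j\|_p\le C_p$, the series $f=\sum c_jg_j$ converges in $H^p$. Its partial sums give $\sigma_n(f)_p^p\le C_p\varepsilon_n$.

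For the lower bound, put $u_j=\ell_j^{-1/(2p')}\chi_j$ and $M_g=(\int u_ju_k\bar g)_{j,k}$. We claim the Schatten estimate
$$\|M_g\|_{S_p}\le C\|g\|_p. \tag{5.4}$$
Replace $u_j$ by $\ell_j^{-(1-s)/2}\chi_j$, and note that $\sum|\chi_j|\le2$ and $\int|\chi_j|\le\ell_j$. On $\operatorname{Re}s=0$, these functions form a Bessel sequence, which gives the bound from $L^\infty$ to the operator norm. On $\operatorname{Re}s=1$, the trace norm is at most $\int|g|\sum|\chi_j|^2\le C\|g\|_1$. Complex interpolation on finite sections proves (5.4).

The reproducing property gives
$$M_f=T^{\mathsf T}\operatorname{diag}(c_j)\,T,\qquad T_{jk}=(\ell_j/\ell_k)^{1/(2p')}\chi_k(a_j).$$
The diagonal entries of $T$ equal $1/4$, and its off-diagonal part has Hilbert–Schmidt norm at most $1/8$. Thus the $j$-th singular value of $M_f$ is at least $c_j/64$. For $r\in R_n$, the matrix $M_r$ has rank at most $n$. By (5.4),
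$$C^p\|f-r\|_p^p\ge\sum_{j>n}(c_j/64)^p=64^{-p}\varepsilon_n.\qquad\square$$

**Example 5.1.** Let $\Theta$ be a finite Blaschke product, the basic example of a mono-component, and let $f=(\Theta-\Theta(0))/z$. Then $H_\varphi=H_{\bar\Theta}$ is a partial isometry. By (3.1), all the mass of $\nu$, and hence of $\mu$, lies at amplitudes $t\asymp1$. Theorem 5.1 gives
$$\sigma_n(f)_p^p\asymp\sigma_n(f)_2^2,\qquad 1<p<\infty,$$
uniformly in $n$ and $\Theta$.

For the pure tone $f=z^{N-1}$, this yields
$$\sigma_n(f)_p\asymp(1-n/N)^{1/p},\qquad0\le n\le N.$$
The upper bound follows from (5.2). For the lower bound, the squared distance from $f$ to $H^2\ominus BH^2$ is $\sum_{j<N}|\hat B(j)|^2$. This is at least $1-n/N$, because $\sum_jj|\hat B(j)|^2=\deg B\le n$.

**Remark 5.1.** The measure $\nu$ depends nonlinearly on $f$. It is not unique, and its masses need not be integers. Its frequency coordinate is a reciprocal time scale, whereas the distribution of [12] uses a phase derivative. We have not optimized the constants, and (1.1) is not asserted for $p=1$ or for the uniform norm.
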